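# The linear matrix equations and nearness problems that can be solved in closed form

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which systems of linear matrix equations $\sum A_eY_jB_e=C_i$ can be solved in closed form. A closed form consists of a bounded number of sums, transposes, two-sided products and Hadamard products of matrices of order $O(n)$, where $n$ is the order of the data. Its constant factors may depend on the coefficients in any way, so every decomposition of the coefficients is admitted. We first show that the consistent systems with a given connected coupling graph have a closed-form solution, for all coefficients, if and only if the graph is a Dynkin or Euclidean diagram. Each such system reduces to one two-term equation. We then show that the least-squares solution nearest to a given point has a closed form if and only if the graph is a path with at most two edges. The formula of Yuan and Dai for updating a symmetric matrix with one prescribed principal submatrix turns out to have no counterpart for two prescribed submatrices, nor for the regularized problem. The negative results are unconditional lower bounds on the size of formulas. They are not bounds on flop counts.

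*MSC:* 15A24; 15A09; 65F18; 68Q17

*Keywords:* Matrix equation; Best approximation; Submatrix constraint; McKay correspondence; Lower bound; Model updating

## 1. Introduction

In what follows $A^T$, $A^H$ and $A^+$ stand for the transpose, conjugate transpose and Moore–Penrose inverse of $A$. The Hadamard and Kronecker products are $A*B$ and $A\otimes B$, and $e_i$ is the $i$th unit vector. Matrices are complex unless called real, and may be empty. Tuples of matrices carry the Frobenius inner product and norm, which define $\mathcal T^H$ and $\mathcal T^+$ for a linear map $\mathcal T$. An *inner inverse* of $\mathcal T$ is a linear map $\mathcal T^-$ with $\mathcal T\mathcal T^-\mathcal T=\mathcal T$. The equation $\mathcal T(Y)=C$ is consistent exactly when $\mathcal T\mathcal T^-(C)=C$, and its general solution is then $\mathcal T^-(C)+Z-\mathcal T^-\mathcal T(Z)$.

In finite element model updating, a symmetric mass or stiffness matrix $\tilde M$ is corrected to fit a relation $X^TMX=C$, where $X$ holds measured modes. Parts of the model known to be accurate should stay unchanged. Yuan and Dai [24] treated the case of one prescribed principal submatrix. They expressed the least-squares solution nearest to $\tilde M$ through three singular value decompositions (SVDs), some matrix products and one Hadamard product.

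Formulas of this kind are the aim of a large literature. The best approximation solution is known for $AYB=C$ [16], for $A_1Y_1B_1+A_2Y_2B_2=C$ [11], and for the pair $A_1YB_1=C_1$, $A_2YB_2=C_2$ [12]. Recent work on nearness problems includes [10,15,23]. For consistent systems there are results on three unknowns [22], on two-term equations [2,3,14], and on nonsingular systems of two-term equations with square coefficients [5]. For most larger systems one iterates, or passes to a vector equation of order $n^2$; see the survey [20]. As far as we know, it has not been determined where explicit formulas cease to exist.

To pose this question, let $\Gamma$ be a finite bipartite graph, with multiple edges allowed. Its vertices are *unknowns* $j$ and *equations* $i$, and an edge $e$ joins $j(e)$ to $i(e)$. A *system on* $\Gamma$ is

$$\mathcal T(Y)_i:=\sum_{e:\,i(e)=i}A_eY_{j(e)}B_e=C_i\qquad\text{for all } i.\tag{1}$$

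The coefficients $A_e,B_e$ are arbitrary matrices of compatible shapes. The *size* of the system is the largest number of rows or columns of a coefficient.

**Definition 1.** A *formula* starts from a tuple of input matrices and forms new matrices from available ones by the steps

$$Z+Z',\qquad Z^T,\qquad PZQ,\qquad \Phi*Z,\tag{2}$$

where $P,Q,\Phi$ are constant matrices. Some of the resulting matrices are its outputs. Its *length* is the number of steps, and its *width* is the largest number of rows or columns of a matrix in it. A problem has a *closed form* if, for some constant $c$, every instance of size $n$ is solved by a formula of length at most $c$ and width at most $cn$.

The inputs are the right-hand sides and the matrices to be approximated. The constants, and even the sequence of steps, may depend on the coefficients in any way. Thus generalized inverses, SVDs, generalized SVDs, canonical forms and any future decomposition of the coefficients are all available. The formulas of [11,12,16,24] are closed forms. Vectorization is excluded by the bound on the width. Since different components of $\Gamma$ do not interact, there are two questions.

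**Problem I.** For which connected graphs $\Gamma$ do the systems (1) have inner inverses in closed form?

**Problem II.** For which connected graphs $\Gamma$ is there a closed form for the least-squares solution of (1) nearest to a given tuple $\tilde Y$?

Our negative answers are quantitative. Call a problem *hard* if there is $c>0$ with the following property for all large $n$: whenever all instances of size at most $n$ have formulas of length at most $L$ and width at most $w$, where $w\ge n$, we have

$$L\,\log\frac{w\log n}{n}\ \ge\ c\log n.\tag{3}$$

Width $O(n)$ then forces length $\Omega(\log n/\log\log n)$, and bounded length forces width at least $n^{1+\varepsilon}$. Counting parameters cannot give such a bound, since the data and a closed form both have $O(n^2)$ parameters.

Section 2 shows that the answer to Problem I consists of the Dynkin and Euclidean graphs, all other graphs being hard. It also shows that a three-term equation needs $\Omega(n)$ auxiliary Sylvester equations of order $O(n)$ if its left and right coefficients are processed separately. Section 3 shows that the three problems of [11,12,16] are the only positive cases of Problem II, and that the formula of [24] cannot be extended to a second prescribed submatrix. Section 4 gives an algorithm and an example.

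Several ideas are borrowed. Counting independent products of entries is the method of Shoup and Smolensky [19], developed in [9,17]. Straight lines serve as disjoint unique shortest paths in [4], and mixed Hessians bound information transfer in [1]. The link between Euclidean graphs and equivariant objects on the projective line is known in representation theory [8,13]. For cycles our reduction is of the familiar block cyclic type; see [5].

## 2. The solution of Problem I

We need two known results.

**Lemma 1** (Kronecker; see [6]). *Let $E,F$ have the same shape, with $\operatorname{rank}E=\max_\theta\operatorname{rank}(E+\theta F)$. Up to nonsingular left and right factors, $(E,F)$ is a direct sum of blocks*

$$Ee_i=e_i,\qquad Fe_i=\lambda e_i+e_{i+1}\qquad(i\in J).$$

*Here $J$ indexes the columns, $\hat J$ indexes the rows, and unit vectors on the right with index outside $\hat J$ are zero. The blocks are of three types:*

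- *$J=\hat J=\{1,\dots,a\}$, with $\lambda$ arbitrary;*
- *$J=\{1,\dots,a\}$ and $\hat J=\{1,\dots,a+1\}$, with $\lambda=0$ and $a\ge0$;*
- *$J=\{0,\dots,a\}$ and $\hat J=\{1,\dots,a\}$, with $\lambda=0$ and $a\ge0$.*

A connected graph is *Dynkin* if its adjacency matrix has spectral radius less than 2, and *Euclidean* if the radius is 2. The Dynkin graphs are the trees $A_m,D_m,E_6,E_7,E_8$. The bipartite Euclidean graphs are the even cycles, including the double edge, and the trees $\tilde D_m,\tilde E_6,\tilde E_7,\tilde E_8$. Here $\tilde D_4$ is the star with four edges, and $\tilde D_m$ for $m>4$ is a path with two further edges at each end.

**Lemma 2.** (a) (Smith [21]) *Every Dynkin graph is a subgraph of a bipartite Euclidean graph. Every other connected graph contains a Euclidean subgraph.*

(b) (McKay [13]) *For each bipartite Euclidean graph there is a finite group $\Omega\subset SU(2)$ containing $-I$, whose irreducible unitary representations $\rho_v$ are indexed by the vertices $v$ as follows. The representation $g\mapsto g\otimes\rho_v(g)$ is the direct sum of the $\rho_{v'}$ over the edges $vv'$ at $v$.*

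We shall use some simple facts about formulas. Extracting or inserting a block is a step $PZQ$. Formulas can be added and composed. Reversing the steps gives a formula for the adjoint map, with the same width and length $O(L)$. Inequality (3) survives, with a different $c$, when $L,w,n$ change by constant factors.

Real and complex data lead to the same answers. If $\mathcal T$ is real, the real part of an inner inverse is an inner inverse, and it can be computed by tracking real and imaginary parts. Conversely, the real representations of complex coefficients are unitarily equivalent to $A_e\oplus\bar A_e$ and $B_e\oplus\bar B_e$. So every complex system is an orthogonal direct summand of a real system of twice the size.

An *immersion* $\Gamma'\to\Gamma$ is a map of graphs that preserves the two vertex classes and is injective on the edges at each vertex. Inclusions of subgraphs are examples. Given a system $\mathcal T'$ on $\Gamma'$, define one on $\Gamma$ by indexing the block rows and columns of $Y_j$ and $C_i$ by the preimages of $j$ and $i$. For each preimage $e'$ of $e$, put $A_{e'}$ in position $(i(e'),j(e'))$ of $A_e$ and $B_{e'}$ in position $(j(e'),i(e'))$ of $B_e$. All other blocks are zero.

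Distinct preimages of an edge have no common endpoint. Hence $\mathcal T$ acts as $\mathcal T'$ on the diagonal blocks and maps off-diagonal blocks to off-diagonal blocks. Compressing $\mathcal T^-$ or $\mathcal T^+$ to the diagonal blocks gives the same kind of inverse of $\mathcal T'$. Thus, in both problems, *a closed form passes from $\Gamma$ to $\Gamma'$, and hardness passes from $\Gamma'$ to $\Gamma$.*

*Two-term equations.* We first solve an arbitrary two-term equation, possibly singular or rectangular, by a formula of fixed length. Write it as

$$FYE'^T-EYF'^T=C.$$

The left side is unchanged when $(E,E')$ is replaced by $(E+\theta F,E'+\theta F')$. For generic $\theta$, Lemma 1 therefore applies to both pairs. The equation splits into one equation for each pair of blocks:

$$(\lambda-\lambda')y_{ij}+y_{i-1,j}-y_{i,j-1}=c_{ij},\qquad(i,j)\in\hat J\times\hat J',\tag{4}$$

where $y_{ij}=0$ outside $J\times J'$. Assume that (4) is consistent. We solve it by convolutions

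$$y_{ij}=\sum_{(k,l)\in\hat J\times\hat J'}\psi_{i-k,\,j-l}\,c_{kl}.\tag{5}$$

If $\lambda\ne\lambda'$, at least one block is square. Set to zero the unknowns with indices outside $[1,a]\times[1,a']$. The equations indexed by this rectangle then form a nonsingular triangular system. Either there are no other unknowns or there are no other equations, so its solution solves (4). It is given by (5), where $\psi$ lists the Taylor coefficients of $(\lambda-\lambda'+s-t)^{-1}$ and vanishes at negative indices.

If $\lambda=\lambda'$, the equations on the antidiagonal $i+j=\sigma$ read

$$z_{i-1}-z_i=c_{i,\sigma-i}\quad(i_0\le i\le i_1),\qquad z_i=y_{i,\sigma-1-i}.$$

Different antidiagonals involve different unknowns. For each block type, $i,i+1\in\hat J$ implies $i\in J$. So only the end values $z_{i_0-1}$ and $z_{i_1}$ can lie outside $J\times J'$.

If $z_{i_1}$ lies inside, then $z_i=-\sum_{k\le i}c_{k,\sigma-k}$ is a solution. If it lies outside, the equations force $z_i=\sum_{k>i}c_{k,\sigma-k}$. The first rule is (5) with $\psi_{h,-1-h}=-1$ for $h\ge0$. The second is (5) with $\psi_{h,-1-h}=1$ for $h<0$. All other coefficients are zero. In every case, therefore, (4) is solved by splitting $(c_{ij})$ with two $0$–$1$ masks, applying a convolution to each part, and adding.

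The possible differences $i-k$ in (5) are distinct modulo $N=|J|+|\hat J|$. The same holds for $j-l$ modulo $N'=|J'|+|\hat J'|$. Expand the relevant values of $\psi$ in a discrete Fourier series with periods $N,N'$. Then (5) becomes

$$(y_{ij})=U\big(\hat\psi*(V(c_{kl})V'^T)\big)U'^T,$$

where $U=(\omega^{ir})$, $V=(\omega^{-rk})$, and $\omega$ is a primitive $N$th root of unity. The matrices $U,V$ depend only on the left block, and $U',V'$ only on the right block. All pairs of blocks can therefore be treated at once, using block diagonal Fourier matrices. After absorbing the factors of Lemma 1, we obtain

$$Y=P\Big(\sum_{h=1}^2\Phi_h*\big(V(\Theta_h*(P'CQ'))V'^T\big)\Big)Q,\tag{6}$$

where $\Theta_1,\Theta_2$ are the masks. This gives the following lemma.

**Lemma 3.** *Every map $Y\mapsto A_1YB_1+A_2YB_2$ of size $n$ has an inner inverse given by a formula of length 9 and width at most $2n$.*

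*Euclidean graphs.* Let $\Gamma$ be Euclidean, take $\Omega$ from Lemma 2, and let $d_v$ be the degree of $\rho_v$. For each unknown $j$, choose a unitary matrix that decomposes $g\otimes\rho_j(g)$. Its block rows are matrices $\phi_e=[\phi_e^1,\phi_e^2]$, one for each edge at $j$, with $\phi_e^k\in\mathbb C^{d_{i(e)}\times d_j}$. For edges $e,f$ at $j$ they satisfy

$$\phi_e\phi_f^H=\delta_{ef}I,\qquad\sum_{e:\,j(e)=j}\phi_e^H\phi_e=I,\qquad\phi_e(g\otimes\rho_j(g))=\rho_{i(e)}(g)\phi_e.\tag{7}$$

For $k=1,2$ define block matrices by

$$(\hat A_k)_{ij}=\sum_e\phi_e^k\otimes A_e,\qquad(\hat B_k)_{ji}=\sum_e(\phi_e^k)^H\otimes B_e,\tag{8}$$

where $e$ runs over the edges joining $j$ to $i$. Put $\hat{\mathcal T}(Z)=\hat A_1Z\hat B_1+\hat A_2Z\hat B_2$.

For a tuple indexed by either vertex class, let $\iota(Y)=\operatorname{diag}(I_{d_v}\otimes Y_v)$. Conversely, let $\pi(Z)_v$ be the mean of the $d_v$ diagonal subblocks of $Z_{vv}$. We claim that

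$$\pi\iota=\mathrm{id},\qquad\hat{\mathcal T}\iota=\iota\mathcal T,\qquad\pi\hat{\mathcal T}=\mathcal T\pi.\tag{9}$$

The first identity is clear, and the second follows from $\phi_e\phi_f^H=\delta_{ef}I$. For the third, it suffices to take $Z$ with a single nonzero block $R\otimes Z_0$, in position $(j,j')$. Then

$$\pi\hat{\mathcal T}(Z)_i=\sum_{e,f}\frac1{d_i}\operatorname{tr}\big(\phi_e(I_2\otimes R)\phi_f^H\big)A_eZ_0B_f,$$

where $e$ joins $j$ to $i$ and $f$ joins $j'$ to $i$. By (7), the trace is unchanged when $R$ is replaced by $\rho_j(g)R\rho_{j'}(g)^H$. Average over $g$. By Schur's lemma, $R$ becomes zero if $j\neq j'$ and $(\operatorname{tr}R/d_j)I$ if $j=j'$. The coefficient of $A_eZ_0B_f$ is thus $\delta_{ef}\operatorname{tr}R/d_j$ when $j=j'$, and zero otherwise. This proves (9).

It follows that $\mathcal T(\pi\hat{\mathcal T}^-\iota)\mathcal T=\pi\hat{\mathcal T}\hat{\mathcal T}^-\hat{\mathcal T}\iota=\mathcal T$. Hence

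$$\mathcal T^-=\pi\hat{\mathcal T}^-\iota\tag{10}$$

is an inner inverse, and it is a closed form by Lemma 3. Dynkin graphs are covered as subgraphs.

*Three-term equations.* Let $\overline{\mathcal F}(L,w)$ be the Zariski closure of the set of linear maps, between given spaces, that have formulas of length at most $L$ and width at most $w$.

Define strictly upper triangular $n\times n$ matrices $N_0,N_1$ by $e_i^TN_a=e_{2i+a}^T$, read as zero if $2i+a>n$. For $A_0,A_1\in\mathbb C^{n\times n}$ put

$$\mathcal S(Y)=Y-A_0YN_0-A_1YN_1.\tag{11}$$

This map is unipotent, so its inverse is polynomial in $A_0,A_1$. The columns of $\mathcal S^{-1}(be_1^T)$ satisfy $y_1=b$ and $y_{2i+a}=A_ay_i$. Let $k=\lfloor\log_2n\rfloor-1$. Then every entry of every product $A_{a_1}\cdots A_{a_k}$ is an entry of the matrix of $\mathcal S^{-1}$.

Put $\nu=\lfloor n/(k+1)\rfloor$. Let $A_a$ have $\nu\times\nu$ blocks $W_h^a$ of independent variables in block positions $(h,h+1)$ for $1\le h\le k$, and zeros elsewhere. Block $(1,k+1)$ of $A_{a_1}\cdots A_{a_k}$ is $W_1^{a_1}\cdots W_k^{a_k}$. Give the variable $(W_h^a)_{ij}$ the weight $(i-j)^2$.

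Consider the integer pairs $(\alpha,\beta)$ with $1\le\alpha\le\nu/2$ and $1\le\beta\le\nu/(2k)$. Their number $t$ is at least $n^2/(5k^3)$ for large $n$. The $(\alpha,\alpha+k\beta)$ entry of $W_1^{a_1}\cdots W_k^{a_k}$ is a sum over index sequences $\alpha=i_0,i_1,\dots,i_k=\alpha+k\beta$. By the Cauchy–Schwarz inequality, the weight $\sum(i_h-i_{h-1})^2$ is at least $k\beta^2$, with equality only for $i_h=\alpha+h\beta$. So the entry has a unique monomial of least weight, namely

$$\prod_{h=1}^k(W_h^{a_h})_{\alpha+(h-1)\beta,\ \alpha+h\beta}.$$

The indices of any one factor determine $(\alpha,\beta)$.

Now choose a word $(a_1,\dots,a_k)$ separately for each of the $t$ pairs, and multiply the corresponding entries. The least-weight parts of these $2^{kt}$ products are distinct monomials of the same weight. Hence the products are linearly independent.

Suppose that all the maps $\mathcal S^{-1}$ lie in $\overline{\mathcal F}(L,w)$, where $w\ge n$. Apart from the values of the constants, there are only finitely many formulas of this length and width. The space of the $W_h^a$ is irreducible, so our whole family lies in the closure of the maps computed by one of them.

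The matrix entries of that formula are polynomials of degree at most $2L$ in at most $2Lw^2$ scalar constants. Form the same $2^{kt}$ products of these entries. They are linearly independent, because a linear relation would persist on the closure. Therefore

$$2^{kt}\le\binom{2Lw^2+2Lt}{2Lt}\le\big(3(1+w^2/t)\big)^{2Lt}.$$

Thus $k\le2L\log_2(18k^3w^2/n^2)$, which implies (3).

We also need the maps

$$\mathcal K(Y)=G_1YH_1+G_2YH_2+G_3YH_3\tag{12}$$

with symmetric coefficients of order $2n$. Suppose that $\mathcal K^{-1}\in\overline{\mathcal F}(L,w)$ on a nonempty open set of real symmetric coefficients. Such a set is Zariski dense, and $\mathcal K^{-1}$ is rational in the coefficients. So the same holds for all complex symmetric coefficients for which $\mathcal K$ is invertible. Take

$$G_l=\begin{bmatrix}0&P_l\\P_l^T&0\end{bmatrix},\qquad H_l=\begin{bmatrix}0&Q_l^T\\Q_l&0\end{bmatrix},$$

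with $(P_l)=(I,-A_0,-A_1)$ and $(Q_l)=(I,N_0,N_1)$. Then $\mathcal K$ permutes the four blocks of $Y$ and acts on each by a unipotent map, and $\mathcal K(Y)_{11}=\mathcal S(Y_{22})$. Hence $\mathcal S^{-1}\in\overline{\mathcal F}(L+2,w)$. We record both conclusions.

**Lemma 4.** *There is $c>0$ such that, for large $n$ and $w\ge n$, each of the following implies* (3):

(a) *all the maps $\mathcal S^{-1}$ of* (11) *lie in $\overline{\mathcal F}(L,w)$;*

(b) *the maps $\mathcal K^{-1}$ of* (12) *exist and lie in $\overline{\mathcal F}(L,w)$ for a nonempty open set of real symmetric coefficients of order $2n$.*

*The remaining graphs.* We first rewrite $\mathcal S(Y)=C$ as one equation in nine separate $n\times n$ unknowns,

$$\sum_{l=1}^9P_lZ_lQ_l=\operatorname{diag}(C,0,0).\tag{13}$$

The first three terms are

$$\begin{bmatrix}I\\I\\I\end{bmatrix}Z_1[I,I,I]-\begin{bmatrix}A_0\\I\\0\end{bmatrix}Z_2[N_0,I,0]-\begin{bmatrix}A_1\\0\\I\end{bmatrix}Z_3[N_1,0,I].$$

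The other six place a free unknown in each off-diagonal block. Equation (13) is always consistent, and every solution has $Z_1=Z_2=Z_3=\mathcal S^{-1}(C)$.

Let $\Gamma_0$ be a Euclidean tree, with $\phi_e$ as in (7). For $u,z\in\mathbb C^2$ put $a_e(u)=\phi_e(u\otimes I)$. Let $\mathcal T_{u,z}$ be the system on $\Gamma_0$ with coefficients $a_e(u)$ and $a_e(z)^H$. To a tuple of $d_v\times d_v$ matrices on either vertex class, assign the function

$$f_Y(g)=\sum_v\operatorname{tr}(\rho_v(g)Y_v),\qquad g\in\Omega.$$

This assignment is injective, by the orthogonality of matrix coefficients. From (7),

$$f_{\mathcal T_{u,z}(Y)}(g)=\sum_j\operatorname{tr}\big((g\otimes\rho_j(g))(uz^H\otimes Y_j)\big)=(z^Hgu)\,f_Y(g).\tag{14}$$

So $\mathcal T_{u,z}$ is injective if $z^Hgu\ne0$ for all $g\in\Omega$.

On the other hand, $\rho_v(-I)$ equals $\epsilon I$ on the unknowns and $-\epsilon I$ on the equations, for some sign $\epsilon$. The tuple $Y_j=d_jI$ therefore has $f_Y(g)=\frac12(\chi(g)+\epsilon\chi(-g))$, where $\chi$ is the regular character. This vanishes unless $g=\pm I$. By (14), the tuple lies in the kernel of $\mathcal T_{u,z}$ whenever $z^Hu=0$.

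Let $\Gamma_1$ be obtained by joining a new equation to an unknown $j_0$ of $\Gamma_0$. Choose $u_1,\dots,u_9$ spanning lines in distinct $\Omega$-orbits, and nonzero vectors $z_l\perp u_l$. Then $z_{l'}^Hgu_l\ne0$ for all $g$ when $l\ne l'$. On $\Gamma_0$ take zero right-hand sides and

$$A_e=\bigoplus_l a_e(u_l)\otimes I_n,\qquad B_e=\bigoplus_l a_e(z_l)^H\otimes I_n.$$

These equations act on the $(l,l')$ blocks of the unknowns by $\mathcal T_{u_l,z_{l'}}\otimes\mathrm{id}$. They force the blocks with $l\ne l'$ to vanish. They are satisfied by $Y_j=\bigoplus_l(d_j/d_{j_0})I_{d_j}\otimes Z_l$ for arbitrary $Z_l$.

For the new equation take

$$[e_1^T\otimes P_1,\dots,e_1^T\otimes P_9]\;Y_{j_0}\begin{bmatrix}e_1\otimes Q_1\\\vdots\\e_1\otimes Q_9\end{bmatrix}=\operatorname{diag}(C,0,0).$$

It becomes (13), with $Z_l$ the leading $n\times n$ subblock of the $l$th diagonal block of $Y_{j_0}$. The whole system is consistent and has size $O(n)$, and any solution contains $\mathcal S^{-1}(C)$ as a block. By Lemma 4(a), $\Gamma_1$ is hard. If the new vertex is an unknown instead, the same conclusion follows by taking adjoints, which exchanges the two classes.

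Finally, let $\Gamma$ be connected and neither Dynkin nor Euclidean. If it is a tree, it properly contains a Euclidean tree, and hence contains a Euclidean tree with one further pendant edge.

Otherwise $\Gamma$ contains a cycle, possibly a double edge, and an additional edge at some vertex $v$ of that cycle. Unroll two circuits of the cycle, starting at $v$, into a path. At each end attach copies of two other edges at $v$, and at the midpoint attach a copy of the additional edge. The result is a tree $\tilde D_m$ with one further pendant edge, immersed in $\Gamma$. In both cases $\Gamma$ is hard, and Problem I is settled.

**Theorem 1.** *Let $\Gamma$ be a connected bipartite graph. Over $\mathbb R$ or $\mathbb C$, the systems* (1) *on $\Gamma$ have inner inverses in closed form if and only if $\Gamma$ is Dynkin or Euclidean. In that case every system reduces, through* (8) *and* (9)*, to one two-term equation of size $O(n)$, and an inner inverse is given by* (6) *and* (10)*. For every other $\Gamma$ the problem is hard.*

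Consider now real equations $X_l^TMX_l=C_l$, $1\le l\le k$, with symmetric $C_l$. Their graph is a star with $k$ edges, and the symmetric part of a solution is a solution. Conversely, any real system $A_lYB_l=C_l'$ is the off-diagonal block of such equations, with $X_l=\operatorname{diag}(A_l^T,B_l)$ and $C_l=\left[\begin{smallmatrix}0&C_l'\\C_l'^T&0\end{smallmatrix}\right]$. Theorem 1 therefore yields:

**Corollary 1.** *The general symmetric solution of consistent equations $X_l^TMX_l=C_l$, $1\le l\le k$, with arbitrary real $X_l$, has a closed form if and only if $k\le4$. In particular, there is one for $X^TMX=C$ with up to three prescribed principal submatrices, which may overlap.*

Equation (11) is easily solved column by column. One may therefore ask whether recursion, as in the Bartels–Stewart method [2], overcomes the obstruction for general three-term equations. That method reduces the left and right coefficients separately and then solves a triangular equation. We now bound all methods of this type.

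Let $G=(G_l)$ and $H=(H_l)$ in (12) range over nonempty open sets of real symmetric triples of order $n$, with $\mathcal K$ invertible. A *separated method* is a fixed finite sequence of steps, of any length and width, that computes $\mathcal K^{-1}$ on these sets. It may use the steps (2), each constant being an analytic function of $G$ alone or of $H$ alone. It may also solve nonsingular auxiliary equations

$$\sum_{l=1}^qP_l(G)\,Y\,Q_l(H)=Z\tag{15}$$

with analytic square coefficients of orders $m$ and $m'$, provided that either $q=2$ or all coefficients are upper triangular. Assign to (15) the *weight* $q(m+m')$.

The determinant of (15) is determined by at most $qm$ analytic functions of $G$ and $qm'$ of $H$. In the triangular case these are the diagonal entries. For $q=2$ the generalized Schur form shows that the determinant is, up to sign, the resultant of $\det(xP_1+yP_2)$ and $\det(yQ_1-xQ_2)$, and we use the coefficients of these forms. Collect all these functions into vectors $\alpha(G)$ and $\beta(H)$. Their combined length is at most the total weight $\tau$.

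Extend the method holomorphically to a complex neighbourhood, and put $D=\det\mathcal K$. Near a generic point, the level sets of $\alpha$ and $\beta$ are connected complex manifolds whose codimensions sum to at most $\tau$. On their product every auxiliary determinant is constant. By Cramer's rule, the entries of $\mathcal K^{-1}$ are there finite sums $\sum f_i(G)g_i(H)$ with holomorphic $f_i,g_i$. The same is then true of both $D$ and $1/D$.

Rosenlicht's theorem [18] states that every unit of $R_1\otimes_{\mathbb C}R_2$ has the form $f\otimes g$ when $R_1,R_2$ are finitely generated integral domains over $\mathbb C$. Apply it to the algebras generated by the $f_i$ and by the $g_i$ that occur in $D$ and $1/D$. It gives $D=f(G)g(H)$ on the product of the level sets. The mixed Hessian $\partial_G\partial_H\log D$ thus vanishes on the product of their tangent spaces, so its generic rank is at most $\tau$.

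This Hessian is rational in $(G,H)$, so its rank at any point where $D\neq0$ bounds the generic rank from below. Take

$$G=(\operatorname{diag}(i),\ I,\ (x_{ik})),\qquad H=(I,\ \operatorname{diag}(\eta-j),\ \varepsilon(y_{jl})),$$

and put $c_{ij}=1/(i-j+\eta)$. Then

$$\log D=\text{const}+\varepsilon\sum_{i,j}x_{ii}y_{jj}c_{ij}-\frac{\varepsilon^2}2\sum_{i,j,k,l}x_{ik}^2y_{jl}^2c_{ij}c_{kl}+O(\varepsilon^3).$$

Where all $x_{ik}=y_{jl}=1$, the mixed derivatives in $x_{ik}$ $(i<k)$ and $y_{jl}$ $(j<l)$ are

$$-4\varepsilon^2(c_{ij}c_{kl}+c_{il}c_{kj})+O(\varepsilon^3).$$

The matrix $\eta^2(c_{ij}c_{kl}+c_{il}c_{kj})$ tends to the identity as $\eta\to0$. Choosing first $\eta$ and then $\varepsilon$ small and nonzero gives rank at least $n(n-1)/2$. We have obtained a second lower bound.

**Theorem 2.** *In every separated method for the three-term equation of order $n$, the auxiliary equations have total weight at least $n(n-1)/2$. In particular, if they are two-term equations of order at most $w$, there are at least $n(n-1)/(8w)$ of them.*

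## 3. The solution of Problem II

The least-squares solution of (1) nearest to $\tilde Y$ is $\tilde Y+\mathcal T^+(C-\mathcal T(\tilde Y))$. So Problem II asks when $\mathcal T^+$ has a closed form.

The positive cases are known [11,12,16], but they follow quickly from Lemma 3. Let $\mathcal T(Y)=(A_1YB_1,A_2YB_2)$. Then

$$\mathcal T^+=\Pi(\mathcal T^H\mathcal T)^-\mathcal T^H,$$

where $\Pi$ is the orthogonal projector onto $(\ker\mathcal T)^\perp$. The map $\mathcal T^H\mathcal T$ has two terms, so only $\Pi$ needs attention.

The kernel is defined by $(A_l^+A_l)Y(B_lB_l^+)=0$ for $l=1,2$. Two orthogonal projectors are simultaneously unitarily similar to block diagonal matrices with blocks of order at most 2 [7]. After unitary changes of basis on both sides, $\Pi$ therefore acts separately on blocks of $Y$ having at most four entries. Collect the entries in each of the four positions into one matrix. Then $\Pi$ is computed by sixteen Hadamard products and a bounded number of other steps. The other path with two edges follows by taking adjoints, and the single edge is a subgraph.

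For the negative cases we use the identity

$$(\mathcal T\mathcal T^H)^{-1}=(\mathcal T^+)^H\mathcal T^+,\tag{16}$$

valid for surjective $\mathcal T$. It turns a formula for $\mathcal T^+$ into one for $(\mathcal T\mathcal T^H)^{-1}$.

First let $\mathcal T(Y)=\sum_{l=1}^3A_lY_lB_l$, with real nonsingular coefficients. Then $\mathcal T\mathcal T^H$ is the map (12) with $G_l=A_lA_l^T$ and $H_l=B_l^TB_l$. These range over all positive definite matrices. By Lemma 4(b), this star with three edges is hard, and so is its adjoint.

Next consider the path with three edges, in the form

$$\mathcal T_1(Y_1):=A_1Y_1B_1=C_1,\qquad \mathcal T_2(Y_1)+Y_2:=A_2Y_1B_2+Y_2=C_2.$$

Take $A_1=[R_1,R_2,R_3]$ and $B_1=[S_1,S_2,S_3]^T$, with real nonsingular blocks. Take $A_2=\operatorname{diag}(I,\sqrt2I,\sqrt3I)$ and $B_2=A_2^{-1}$. Then $\mathcal T$ is surjective. The leading block of $(\mathcal T\mathcal T^H)^{-1}$ is the inverse of the Schur complement $\mathcal T_1(I+\mathcal T_2^H\mathcal T_2)^{-1}\mathcal T_1^H$, which is the map

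$$Z\longmapsto\sum_{l=1}^3R_lR_l^T\,Z\Big(\sum_{h=1}^3\frac h{l+h}S_hS_h^T\Big).$$

The Cauchy matrix $(1/(l+h))$ is nonsingular, so these coefficients also fill an open set. Lemma 4(b) shows that the path is hard.

Every connected bipartite graph other than a path with at most two edges contains a star with three edges, a path with three edges, or a double edge. The path with three edges immerses in the double edge by using its two edges alternately. This completes the solution of Problem II.

**Theorem 3.** *Let $\Gamma$ be a connected bipartite graph. Over $\mathbb R$ or $\mathbb C$, the least-squares solution of* (1) *nearest to a given tuple has a closed form if and only if $\Gamma$ is a path with at most two edges. For every other $\Gamma$ the problem is hard.*

For example, $A_1YB_1+A_2YB_2=C$ has a closed-form general solution when it is consistent, but no closed form for its minimum-norm least-squares solution.

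**Remark.** Theorems 1 and 3 remain true if specified terms of (1) are replaced by $A_eY_j^TB_e$. The immersion argument is unchanged. On a tree, all transposes can be removed by transposing suitable unknowns and equations. Only Problem I for cycles remains. There, adjoin the transposed equations and treat each $Y_j^T$ as a new unknown $Y_j'$. The new graph is a union of even cycles, and any solution of the new system gives the solution $(Y_j+Y_j'^T)/2$ of the original one.

We now return to model updating. Partition $X\in\mathbb R^{n\times p}$ into block rows $X_1,\dots,X_{s+1}$, and partition real symmetric $n\times n$ matrices accordingly. The first $s$ diagonal blocks of $M$ must equal those of $\tilde M$, and all other blocks are free. Given a real symmetric $C$, consider two problems under this constraint:

- **(N)** Among the minimizers of $\|X^TMX-C\|$, find the one nearest to $\tilde M$.
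- **(R)** For a fixed $\mu>0$, minimize $\|X^TMX-C\|^2+\mu\|M-\tilde M\|^2$.

The coefficient is $X$, and the inputs are $C$ and $\tilde M$. Problem (N) with $s=1$ is the problem of Yuan and Dai, and [24, Theorem 2] is a closed form for it.

Let $\mathcal P$ set the first $s$ diagonal blocks to zero, and put $\mathcal M(\Delta)=X^T\mathcal P(\Delta)X$ on symmetric matrices. With $G=X^TX$ and $G_l=X_l^TX_l$,

$$\mathcal M\mathcal M^H(Z)=GZG-\sum_{l=1}^sG_lZG_l.\tag{17}$$

For $\tilde M=0$, the solutions of (N) and (R) are $\mathcal M^+(C)$ and $\mathcal R(C)$, where $\mathcal R=\mathcal M^H(\mathcal M\mathcal M^H+\mu I)^{-1}$. We regard these maps as defined on all matrices by first taking the symmetric part.

Let every $X_l$ be square of even order $p$, so that $n=(s+1)p$. The map (17) is invertible whenever $X_{s+1}$ is nonsingular. Suppose that $s\ge2$ and that (N) has formulas of length $L$ and width $w$ for a Zariski dense set of $X$. By (16) and rationality in $X$, the inverse of (17) lies in $\overline{\mathcal F}(O(L),w)$ whenever it exists.

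Specialize to $X_l=0$ for $3\le l\le s$. Let the remaining $X_l=\operatorname{diag}(X_l',X_l'')$ be nonsingular, with blocks of order $p/2$. On the off-diagonal block $Y$ of $Z$, the map (17) acts as

$$Y\longmapsto G'YG''-G_1'YG_1''-G_2'YG_2''.$$

Here $G_1'$, $G_2'$ and $G'-G_1'-G_2'$ are arbitrary positive definite matrices, and likewise on the right. Lemma 4(b) gives (3).

For (R) with $s\ge1$, use instead

$$(\mathcal M\mathcal M^H+\mu I)^{-1}=\mu^{-1}(I-\mathcal M\mathcal R)$$

on symmetric matrices, and put $X_l=0$ for $2\le l\le s$. The same specialization gives $\mathcal K(Y)=G'YG''-G_1'YG_1''+\mu Y$. For real nonsingular $U,V$, the inverse of $Y\mapsto U\mathcal K(U^TYV)V^T$ takes two more steps than $\mathcal K^{-1}$. The coefficients of these maps fill an open set, since $UU^T$ and $VV^T$ are arbitrary positive definite matrices. Again (3) follows.

Thus, for each pair $(L,w)$ violating (3), the matrices $X$ that admit such a formula lie in a proper algebraic set. There are countably many pairs, so we reach the following conclusion.

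**Theorem 4.** *Let $s\ge1$. Problem* (N) *has a closed form if and only if $s=1$, and Problem* (R) *has none. In each negative case there is $c>0$ such that, if all $s+1$ diagonal blocks have the same large even order $p$, then for almost every $X\in\mathbb R^{n\times p}$ every formula for the solution satisfies* (3).

## 4. A numerical example

The positive part of Theorem 1 is constructive.

**Algorithm 1** (for a Dynkin or Euclidean graph).

1. If the graph is Dynkin, enlarge it to a bipartite Euclidean graph, using zero or empty coefficients.
2. Form $\hat A_1,\hat A_2,\hat B_1,\hat B_2$ by (8). The $\phi_e$ depend only on the graph.
3. Compute the two Kronecker forms, and from them the constants in (6).
4. Apply (6) to $\iota(C)$ to obtain $Z$, and put $Y=\pi(Z)$.
5. If $\mathcal T(Y)=C$, return $Y$. Otherwise the system is inconsistent.

Once the constants are known, each right-hand side costs $O(n^3)$ operations. The algorithm is stated for exact arithmetic, and we make no claim about its numerical stability.

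**Example 1** (two prescribed blocks and two sets of modal data). We seek a symmetric $4\times4$ matrix $M$ with $A_lMA_l^T=C_l$ for $1\le l\le4$, where

$$A_1=[I_2,0],\quad A_2=[0,I_2],\quad A_3=[I_2,I_2],\quad A_4=[I_2,\operatorname{diag}(2,3)],$$

$$C_1=\begin{bmatrix}2&1\\1&4\end{bmatrix},\quad C_2=\begin{bmatrix}4&1\\1&4\end{bmatrix},\quad C_3=\begin{bmatrix}6&3\\3&8\end{bmatrix},\quad C_4=\begin{bmatrix}18&9\\9&40\end{bmatrix}.$$

The graph is $\tilde D_4$, and $\Omega$ is the quaternion group. The rows $\sqrt2\,\phi_l$ can be taken as $[1,0,0,1]$, $[1,0,0,-1]$, $[0,1,1,0]$ and $[0,1,-1,0]$. By (8),

$$\hat A_1=\frac1{\sqrt2}\begin{bmatrix}A_1&0\\A_2&0\\0&A_3\\0&A_4\end{bmatrix},\qquad\hat A_2=\frac1{\sqrt2}\begin{bmatrix}0&A_1\\0&-A_2\\A_3&0\\-A_4&0\end{bmatrix}.$$

The four equations become the single equation

$$\hat A_1Z\hat A_1^T+\hat A_2Z\hat A_2^T=\operatorname{diag}(C_1,C_2,C_3,C_4).$$

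Its diagonal blocks say that $\pi(Z)=(Z_{11}+Z_{22})/2$ satisfies the original equations. One solution is $Z=I_2\otimes M$, where

$$M=\begin{bmatrix}2&1&0&0\\1&4&1&0\\0&1&4&1\\0&0&1&4\end{bmatrix}.$$

As a check, the upper right block $(f_{ij})$ of any symmetric solution must satisfy $f_{11}=f_{22}=0$, $f_{12}+f_{21}=1$ and $3f_{12}+2f_{21}=2$. So $M$ is the only symmetric solution, and it is the symmetric part of the output of Algorithm 1.

## References

[1] H. Abelson, Lower bounds on information transfer in distributed computations, J. ACM 27 (1980) 384–392.

[2] R.H. Bartels, G.W. Stewart, Solution of the matrix equation $AX+XB=C$, Comm. ACM 15 (1972) 820–826.

[3] K.-W.E. Chu, The solution of the matrix equations $AXB-CXD=E$ and $(YA-DZ,YC-BZ)=(E,F)$, Linear Algebra Appl. 93 (1987) 93–105.

[4] D. Coppersmith, M. Elkin, Sparse sourcewise and pairwise distance preservers, SIAM J. Discrete Math. 20 (2006) 463–501.

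[5] F. De Terán, B. Iannazzo, F. Poloni, L. Robol, Nonsingular systems of generalized Sylvester equations: an algorithmic approach, Numer. Linear Algebra Appl. 26 (2019) e2261.

[6] F.R. Gantmacher, The Theory of Matrices, vol. 2, Chelsea, New York, 1959.

[7] P.R. Halmos, Two subspaces, Trans. Amer. Math. Soc. 144 (1969) 381–389.

[8] A. Kirillov Jr., McKay correspondence and equivariant sheaves on $\mathbb P^1$, Mosc. Math. J. 6 (2006) 505–529.

[9] M. Kumar, B.L. Volk, Lower bounds for matrix factorization, arXiv:1904.01182.

[10] Z. Li, L.-H. Lim, Generalized matrix nearness problems, arXiv:2209.14954.

[11] A.-P. Liao, Z.-Z. Bai, Y. Lei, Best approximate solution of matrix equation $AXB+CYD=E$, SIAM J. Matrix Anal. Appl. 27 (2005) 675–688.

[12] A.-P. Liao, Y. Lei, Least-squares solution with the minimum-norm for the matrix equation $(AXB,GXH)=(C,D)$, Comput. Math. Appl. 50 (2005) 539–549.

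[13] J. McKay, Graphs, singularities, and finite groups, Proc. Sympos. Pure Math. 37 (1980) 183–186.

[14] S.K. Mitra, The matrix equation $AXB+CXD=E$, SIAM J. Appl. Math. 32 (1977) 823–825.

[15] V. Noferini, F. Poloni, Matrix nearness problems revisited, arXiv:2610.40313.

[16] R. Penrose, On best approximate solutions of linear matrix equations, Proc. Cambridge Philos. Soc. 52 (1956) 17–19.

[17] R. Raz, Elusive functions and lower bounds for arithmetic circuits, Theory Comput. 6 (2010) 135–177.

[18] M. Rosenlicht, Toroidal algebraic groups, Proc. Amer. Math. Soc. 12 (1961) 984–988.

[19] V. Shoup, R. Smolensky, Lower bounds for polynomial evaluation and interpolation problems, Comput. Complexity 6 (1996/97) 301–311.

[20] V. Simoncini, Computational methods for linear matrix equations, SIAM Rev. 58 (2016) 377–441.

[21] J.H. Smith, Some properties of the spectrum of a graph, in: Combinatorial Structures and Their Applications, Gordon and Breach, New York, 1970, pp. 403–406.

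[22] Y. Tian, The solvability of two linear matrix equations, Linear Multilinear Algebra 48 (2000) 123–147.

[23] R.T. Wang, C.-K. Li, L.-H. Lim, Generalized matrix nearness problems II, arXiv:2605.30181.

[24] Y. Yuan, H. Dai, The nearness problems for symmetric matrix with a submatrix constraint, J. Comput. Appl. Math. 213 (2008) 224–231.
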